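# Slightly below 4/3: the metric two-to-one assignment problem revisited

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-to-one assignment problem with decomposable costs that satisfy the triangle inequality: $2n$ red and $n$ green points are to be partitioned into red-red-green triangles of minimum total perimeter. Goossens, Polyakovskiy, Spieksma and Woeginger gave a $4/3$-approximation algorithm and asked whether this ratio can be improved. We give a deterministic polynomial time algorithm with ratio $4/3-\Omega(1/\log n)$. If the positive distances between red points lie within a factor $D\ge 2$ of each other, the same algorithm has ratio $4/3-\Omega(1/\log D)$, which is a constant below $4/3$ for bounded $D$. The algorithm combines dynamic programming along nested odd cuts with the rounding of a sparse vertex of a linear program. Whether a constant below $4/3$ can be attained on all instances remains open.

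**Keywords** Assignment problem · Matching polytope · Odd cuts · Approximation

## 1 Introduction

An instance of problem Δ-DECOM consists of a set $R$ of $2n$ red points, a set $G$ of $n$ green points, and non-negative, symmetric, rational distances $d_{uv}$ on $V=R\cup G$ that satisfy the triangle inequality. Distinct points may be at distance zero. A triple with red points $r,p$ and green point $g$ costs
$$c_{rpg}=d_{rp}+d_{rg}+d_{pg}.$$
We look for a partition of $V$ into $n$ such triples of minimum total cost, and denote this cost by OPT.

The problem is due to Goossens et al. (2012), who proved it APX-hard and analyzed two heuristics. The transportation heuristic TP sends two red points to each green point as cheaply as possible, ignoring red-red distances. The match-and-assign heuristic MA computes a shortest perfect matching on $R$, and then assigns its pairs optimally to $G$. The better of the two, called COMB, has worst-case ratio exactly $4/3$. The authors ask for an algorithm with a smaller ratio.

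The ratio $4/3$ appeared earlier for the axial three-index assignment problem with the same cost function (Crama and Spieksma 1992). Bandelt et al. (1994) treat more than three indices. Bei and Zhang (2018) and Luo and Spieksma (2020) analyze heuristics of the same kind for ride-sharing, where the cost of a triple is a route length or a latency. As far as we know, the ratio for Δ-DECOM has not been improved.

### 1.1 Our results

Let $D$ be the largest red-red distance divided by the smallest positive one, with $D=1$ if all red-red distances are zero. Our main result (Theorem 4.5) is a deterministic polynomial time algorithm for Δ-DECOM with ratio
$$\frac43-\frac{10^{-23}}{3+\log_2\min\{n,D\}}.$$
This has two consequences, shown in Table 1.

- On arbitrary instances of Δ-DECOM, the ratio is $4/3-\Omega(1/\log n)$.
- For bounded $D$, the ratio is a constant below $4/3$. Distances that involve a green point are not restricted. This class contains the APX-hard instances of Goossens et al. (2012).

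**Table 1** Polynomial time guarantees for Δ-DECOM

| Instances | Goossens et al. (2012) | Theorem 4.5 |
|---|---|---|
| All | $4/3$ | $4/3-\Omega(1/\log n)$ |
| $D\le(\log n)^{O(1)}$ | $4/3$ | $4/3-\Omega(1/\log\log n)$ |
| $D=O(1)$ | $4/3$ | $4/3-\Omega(1)$ |

The improvement tends to zero when both $n$ and $D$ grow, so we fall short of a constant ratio below $4/3$ for all instances. We have not optimized the constants. The running time is a polynomial of very large degree, and this degree does not depend on $D$.

The idea is as follows. The usual bound for MA can be lowered whenever the matching edge and the transportation edge of a red point start out in the same direction. An optimal solution has much of this overlap, and we recover part of it. The dual of the matching problem provides disjoint regions, many of which are crossed by only a few optimal triples. Inside such a region, overlap can be found by dynamic programming. A linear program then coordinates the regions. A parity argument lets us write this program so that a vertex uses, on average, only a constant number of local solutions per region. Such a vertex can be rounded without losing all of the overlap.

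Section 2 collects the tools, Sect. 3 describes the new heuristic, and Sect. 4 derives the ratio.

## 2 Three ingredients

An edge is a pair of distinct points. It *leaves* a set $S$ if exactly one of its ends is in $S$, and it is *inside* $S$ if both are. We identify edge sets with their incidence vectors. For a vector $Q$ on the edges, let $d(Q)=\sum_e d_eQ_e$, and let $Q(\delta S)$ be the sum of $Q_e$ over the edges that leave $S$.

For a vector $f$ on the red-green edges, put $\partial f(r)=\sum_g f_{rg}$ for $r\in R$, and $\partial f(g)=-\sum_r f_{rg}$ for $g\in G$. The entries of $\partial f$ sum to zero. Let $b(r)=1$ and $b(g)=-2$. A *transport* is a vector $f\ge0$ with $\partial f=b$. A *pairing* is a perfect matching on $R$.

We fix a shortest pairing $M^0$ and a shortest integral transport $A^0$, and write $m=d(M^0)$ and $t=d(A^0)$.

### 2.1 Overlap

For red points $r,p$ and a green point $g$, define the *overlap*
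$$\gamma(r,p,g)=\tfrac12\,(d_{rp}+d_{rg}-d_{pg}).$$
The triangle inequality gives $0\le\gamma(r,p,g)\le d_{rp}$. Moreover,
$$\gamma(r,p,g)+\gamma(p,r,g)=d_{rp}.\tag{1}$$
For a pairing $M$, let $M(r)$ be the partner of $r$. Let $\operatorname{cost}(M)$ be the cost of the best solution whose red pairs are those of $M$. This solution is found by solving an assignment problem. The next lemma refines the analysis of MA by Goossens et al. (2012).

**Lemma 2.1** *For every pairing $M$ and every transport $f$,*
$$\operatorname{cost}(M)\le 2d(M)+d(f)-\sum_{r,g}f_{rg}\,\gamma(r,M(r),g).$$

*Proof* Assign the pair $\{r,p\}\in M$ to $g$ with weight $(f_{rg}+f_{pg})/2$. This is a fractional assignment. Since the assignment polytope is integral, $\operatorname{cost}(M)\le\sum_{r,g}f_{rg}\,c_{rM(r)g}/2$. Now substitute $c_{rpg}/2=d_{rp}+d_{rg}-\gamma(r,p,g)$. □

The triangle inequality and Lemma 2.1 give the known bounds
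$$\mathrm{TP}\le 2t,\qquad \mathrm{MA}\le 2m+t.\tag{2}$$
As $t\le\mathrm{OPT}$, heuristic MA is optimal if $m=0$. From now on we assume $m>0$.

We also need the following fact, which is obtained by routing along a spanning tree.

**Observation 2.2** *Let $\sigma$ be a vector with sum zero on the points of a connected graph of red-green edges. Then there is a vector $q$ on the edges of this graph with $\partial q=\sigma$ and $|q_e|\le\|\sigma\|_1/2$ for all $e$.*

### 2.2 Odd cuts and scales

An $R$-join is an edge set whose points of odd degree are exactly the red points. By the triangle inequality, a shortest $R$-join on $V$ has length $m$. We use the duality theorem of Edmonds and Johnson (1973); see also Schrijver (2003, Chap. 29). It yields, in polynomial time, a laminar family $\mathcal F$ of subsets of $V$, each containing an odd number of red points, and weights $y_S>0$ such that
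$$\sum_{S\in\mathcal F}y_S=m,\qquad \sum_{S\in\mathcal F:\ e\text{ leaves }S}y_S\le d_e\quad\text{for every edge }e.\tag{3}$$
Consequently,
$$\sum_{S\in\mathcal F}y_S\,Q(\delta S)\le d(Q)\quad\text{for every }Q\ge0.\tag{4}$$
Every pairing leaves every $S\in\mathcal F$ an odd number of times. By (3) and (4), $M^0$ leaves every $S\in\mathcal F$ exactly once.

Define the *height* of $S\in\mathcal F$ by
$$h(S)=y_S+\max\{h(S'):S'\in\mathcal F,\ S'\subsetneq S\},$$
where an empty maximum is zero. We say that $S$ *occupies* the interval $(h(S)-y_S,\,h(S)]$. Distinct nested sets occupy disjoint intervals. Hence the sets that occupy a given number $\lambda>0$ are pairwise disjoint. Let $\kappa(\lambda)$ be their number.

Starting from a set that occupies $\lambda$, pass repeatedly to a proper subset in $\mathcal F$ of largest height. This gives a *chain* of nested sets, in which every number in $(0,\lambda]$ is occupied by exactly one member. It follows that $\kappa$ is non-increasing. By (3), $\int_0^\infty\kappa(\lambda)\,d\lambda=m$.

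Put $L=2+\lceil\log_2\min\{n,D\}\rceil$.

**Lemma 2.3** *In polynomial time one can find at most $L$ positive numbers $\ell$, called scales, such that the intervals $(2\ell,4\ell]$ are pairwise disjoint. For each scale one can find $k=k_\ell\ge1$ sets occupying $4\ell$, with the following properties.*

- *The edges of $M^0$ inside any one of these sets have total length at most $m/k$.*
- *We have $\ell\le m/k$ for every scale, and $\sum_\ell k_\ell\,\ell\ge m/16$.*

*Proof* Let $d_{\min}$ be the smallest positive red-red distance. Every set in $\mathcal F$ contains a red point and is left by an edge of $M^0$ of positive length. An edge leaves at most two pairwise disjoint sets. Therefore $\kappa\le\min\{2n,\,2m/d_{\min}\}$. With $a=\max\{m/(4n),\,d_{\min}/4\}$, this gives $\int_0^a\kappa\le m/2$.

For any chain there is a red point in its smallest set and a red point outside its largest set. The edge between them leaves all sets of the chain. By (3), all heights are thus at most $\min\{m,\,Dd_{\min}\}\le2^La$. Hence
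$$\frac m2\le\int_a^{2^La}\kappa\le\sum_{j=0}^{L-1}2^ja\,\kappa(2^ja).$$

Take as scales those numbers $\ell=2^ja/4$, $0\le j<L$, for which $\kappa(4\ell)>0$. Let $k=\lceil\kappa(4\ell)/2\rceil$. Then $\sum_\ell k_\ell\ell\ge m/16$. Since $\kappa$ is non-increasing, $4\ell k\le m$.

Among the sets occupying $4\ell$, keep the $k$ sets inside which $M^0$ is shortest. For each kept set, at least $\kappa(4\ell)-k+1\ge k$ of these disjoint sets contain at least as much length of $M^0$. This proves the first property. □

For a given scale, we fix a chain descending from each of the $k$ sets. We write $S_i(\lambda)$ for the member of the $i$th chain that occupies $\lambda\in(0,4\ell]$.

### 2.3 Degrees in a face of the matching polytope

The perfect matching polytope of a loopless multigraph is described by non-negativity, the degree equations, and the inequalities $x(\delta U)\ge1$ for vertex sets $U$ of odd size (Edmonds 1965). On the support of any point $x$ of this polytope, the tight odd-set constraints are spanned by a laminar family of them, singletons included. This is a standard consequence of uncrossing; see Svensson and Tarnawski (2017, Lemma 2.2).

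The following lemma combines this fact with the classical contraction of vertices of degree two (Lovász and Plummer 1986). Related work on the dimension of matching polytopes and their faces includes Edmonds et al. (1982) and OpenAI (2026). We write $z^+=\max\{z,0\}$.

**Lemma 2.4** *Let $x$ be a point of the perfect matching polytope of a loopless multigraph, and let $F$ be the smallest face containing $x$. With degrees taken in the support of $x$,*
$$\sum_v(\deg v-3)^+\le2\dim F.$$

*Proof* Delete the edges outside the support. Every remaining edge lies in a perfect matching. We use induction on the number $\nu$ of vertices, the case $\nu=0$ being trivial.

Suppose that a vertex of degree at most two has only one neighbor. By the degree equations, these two vertices form a component. Deleting this component leaves the left-hand side unchanged and does not increase $\dim F$.

Suppose next that a vertex $v$ of degree two has distinct neighbors $u,w$. Both have degree at least two. They are not adjacent, since an edge $uw$ would lie in no perfect matching. Contract the edges $vu$ and $vw$. Dropping these two coordinates is an affine bijection between the perfect matching polytopes before and after the contraction, so $\dim F$ is unchanged. The new vertex has degree $\deg u+\deg w-2$, and
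$$(\deg u+\deg w-5)^+\ge(\deg u-3)^++(\deg w-3)^+.$$
Thus induction applies again.

Finally, suppose that all degrees are at least three. A laminar family contains at most $\nu/2$ odd sets of size at least three. So the affine hull of $F$ is defined by at most $3\nu/2$ equations, and $\dim F\ge\frac12\sum_v\deg v-\frac32\nu$. □

## 3 The plan-and-assign heuristic

The plan-and-assign heuristic PA uses the constants
$$K=2000,\qquad W=8K,\qquad \eta=\frac1{2W+2},\qquad \theta=\frac1{3000K^3}.$$
It tries every scale $\ell$, every $\tau\in(3\ell,4\ell]$, and every $\mu\in(2\ell,3\ell]$, and returns the best solution found. Only the sets $S_i(\tau)$ and $S_i(\mu)$ matter. It therefore suffices to try the heights $h(S)$ in these two intervals and their right endpoints. In this section $\ell$, $\tau$ and $\mu$ are fixed, and $k=k_\ell$.

### 3.1 Sites and plans

The pairwise disjoint sets $S_i=S_i(\tau)$, $1\le i\le k$, are called *sites*. We attach the following data to site $S_i$.

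- Its *base* $u_i$ is the inner end of the edge of $M^0$ that leaves $S_i$.
- $N_i^0$ is the set of edges of $M^0$ inside $S_i$. By the optimality of $M^0$, it is a shortest perfect matching on $(S_i\cap R)\setminus\{u_i\}$. By Lemma 2.3, $d(N_i^0)\le m/k$.
- $B_i^0$ is the set of edges of $A^0$ with at least one end in $S_i$.
- If at most $K$ edges of $A^0$ leave $S_i(\mu)$, their ends in $S_i(\mu)$ are the *hubs* of the site. Otherwise the site has no hubs.

A *plan* $P$ for $S_i$ consists of a red-red matching $N$, a set $B$ of red-green edges, a hub $v$ of the site, and a collection of *checkpoints*. The checkpoints are members of the $i$th chain that are contained in $S_i$, and $S_i$ itself is one of them. We impose four conditions.

1. $N$ covers all red points of $S_i$, and every edge of $N$ has an end in $S_i$.
2. Every checkpoint is left by exactly one edge of $N$ and by at most $K$ edges of $B$. The outer end of the edge of $N$ leaving $S_i$ is called the *exit* $p$.
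3. $\partial B=b$ holds on $S_i$. Every edge of $B$ has an end in $S_i\cup\{p\}$, and at most one edge of $B$ contains $p$.
4. The *imbalance* $\sigma_P=\partial(B-B_i^0)$ satisfies $\|\sigma_P\|_1\le2K$.

The *interface* of $P$ consists of the hub, the edge of $N$ leaving $S_i$, and the at most $K+1$ edges of $B$ that are not inside $S_i$. There are $n^{O(K)}$ interfaces. Since $\sigma_P$ vanishes on $S_i$, the interface determines $\sigma_P$.

Next we measure the overlap that a plan offers. An edge of $N$ is *marked* if it leaves a checkpoint. Let $\omega(e)$ be the measure of the set of those $\lambda\in(2\ell,3\ell]$ for which $e$ leaves $S_i(\lambda)$. By (3), $\omega(e)\le d_e$. The *credit* of $P$ is
$$\operatorname{cr}(P)=\sum_{e\text{ marked}}\frac{\omega(e)}{d_e}\sum_{r\in e}\ \sum_{g:\ rg\in B}\gamma(r,N(r),g),$$
where edges of length zero are omitted. Clearly
$$0\le\operatorname{cr}(P)\le\sum_{rg\in B:\ r\text{ covered by }N}\gamma(r,N(r),g).\tag{5}$$

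A marked edge that leaves a member $S$ of the chain also leaves the largest checkpoint contained in $S$ or the smallest checkpoint containing $S$. So at most two marked edges leave $S$, and the values $\omega(e)$ of the marked edges sum to at most $2\ell$. Each marked edge contributes at most $2\omega(e)$ to the credit. Hence
$$\operatorname{cr}(P)\le4\ell.\tag{6}$$

The *value* of a plan is
$$\operatorname{val}(P)=2\bigl(d(N)-d(N_i^0)\bigr)+\eta\bigl(d(B)-d(B_i^0)\bigr)-\theta\operatorname{cr}(P).$$
We minimize it by dynamic programming over nested cuts with few crossing edges. Traub and Vygen (2019) and Zenklusen (2019) use this technique for the path traveling salesman problem.

**Lemma 3.1** *Given a site and an interface, one can find in polynomial time a plan of minimum value with this interface, or decide that there is none.*

*Proof* The requirements on $\sigma_P$ and on the edges not inside $S_i$ are checked directly on the interface. The rest is a shortest path problem in an acyclic digraph.

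A state consists of a member $C\subseteq S_i$ of the chain, one red-red edge leaving $C$, and at most $K$ red-green edges leaving $C$. There is also an initial state with $C=\emptyset$ and no edges. Consider states at $C\subsetneq C'$ that agree on the edges leaving both sets. An arc between them expresses that $C'$ is the next checkpoint after $C$.

Let $Y=C'\setminus C$. The two states prescribe all edges of $N$ and $B$ that leave $Y$. They also prescribe all marked edges with an end in $Y$. Thus the contribution to the credit of any edge $rg$ with $r\in Y$ is a known coefficient.

The degrees still missing in $Y$ must be supplied by edges inside $Y$. The best choice of these edges is given by a perfect matching problem for $N$ and by a transportation problem for $B$. If either problem is infeasible, we omit the arc. Otherwise the arc is charged the following terms of $\operatorname{val}(P)$:

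- the length terms of the edges inside $Y$;
- the length terms of the edges that leave $C'$ but not $C$;
- the credit terms of the red points in $Y$.

The interface prescribes a final state at $S_i$. Every path from the initial to the final state yields a plan. The value of this plan is the length of the path plus terms that depend only on the interface. Conversely, the checkpoints of any plan with this interface define a path that yields a plan of no larger value. □

For each site and each feasible interface, we retain one plan of minimum value.

### 3.2 The linear program

Let $H$ be the complete graph on $R$ with the following parallel edges added. For each retained plan $P$ of a site $S_i$, there is a *shortcut* from the base $u_i$ to the exit of $P$. Its length is $d(N)-d(N_i^0)$. The other edges are called *ordinary* and keep their lengths. For a vector $x$ on the edges of $H$, we write $\operatorname{len}(x)$ for its total length and $x_P$ for its entry on the shortcut of $P$.

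Let $P$ have hub $v$, with unit vector $\chi_v$. We split its imbalance as
$$\sigma_P^1=\sigma_P^+-\tfrac12\|\sigma_P\|_1\,\chi_v,\qquad \sigma_P^2=\sigma_P-\sigma_P^1.$$
Both parts have sum zero. Away from the hub, $\sigma_P^1$ is non-negative and $\sigma_P^2$ is non-positive, and in each part the absolute values of these entries sum to at most $K$. We compensate the two parts by two separate flows. This sign pattern will make the vertices of the program sparse.

The variables are a point $x$ of the perfect matching polytope of $H$, and two vectors $f^1,f^2\ge0$ on the red-green edges. They are linked by
$$\partial f^j+\sum_Px_P\,\sigma_P^j=Wb\qquad\text{for }j=1,2.\tag{7}$$
Write $B_P$ for the set $B$ of plan $P$, and $B_P^0$ for the set $B_i^0$ of its site. Define
$$f=\eta\Bigl(f^1+f^2+2A^0+\sum_Px_P(B_P-B_P^0)\Bigr),\qquad X=\sum_{i=1}^k\bigl(x(\delta S_i)-1\bigr).$$
The objective is to minimize
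$$\Phi=2\operatorname{len}(x)+d(f)-\theta\sum_Px_P\operatorname{cr}(P)+\frac{3m}k\,X.\tag{8}$$

By (7), we have $\partial f=b$. The shortcuts of one site share its base, so their entries sum to at most one. An edge of $A^0$ meets at most two sites, so $\sum_Px_PB_P^0\le2A^0$. Therefore $f$ is a transport, and
$$f\ge\eta\sum_Px_PB_P.\tag{9}$$

The feasible region is bounded, and it contains the point $x=M^0$, $f^1=f^2=WA^0$. Odd-set constraints can be separated in polynomial time (Padberg and Rao 1982). Hence an optimal vertex can be computed in polynomial time, and so can a representation of its component $x$ as a convex combination of polynomially many perfect matchings of $H$ (Grötschel et al. 1988).

We bound the support by counting constraints, as in iterative rounding (Lau et al. 2011). The point is that the bound depends on the number of sites rather than on $n$.

**Lemma 3.2** *At a vertex of the linear program, at most $5Kk$ plans have $x_P>0$.*

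*Proof* Fix $j\in\{1,2\}$. Consider the connected components of the support graph of $f^j$ on $V$, including isolated points. Summing (7) over a component $C$ gives
$$\sum_Px_P\,\sigma_P^j(C)=W\,b(C),\tag{10}$$
where $\sigma(C)$ denotes the sum of the entries of $\sigma$ on $C$. Call $C$ *active* if $\sigma_P^j(C)\neq0$ for some plan with $x_P>0$.

At most $Kk$ components contain a hub. If an active component contains no hub, then all non-zero terms on the left of (10) have the same sign. Their sum is then a non-zero integer multiple of $W$. On the other hand, $\sum_Px_P\le k$, so the absolute values of these sums add up to at most $Kk\le Wk$. Thus at most $k$ active components contain no hub. For $j=1,2$ together, there are at most $2(K+1)k$ active components.

Let $F$ be the smallest face of the perfect matching polytope containing $x$, and suppose that $\dim F>2(K+1)k$. Then there is a non-zero direction $z$ parallel to $F$ such that $\sum_Pz_P\sigma_P^j(C)=0$ for both $j$ and all active components $C$. Since $z$ vanishes outside the support of $x$, the same equation holds for the other components.

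By Observation 2.2, there are vectors $q^j$ on the support of $f^j$ with $\partial q^j=-\sum_Pz_P\sigma_P^j$. We can add or subtract a small multiple of $(z,q^1,q^2)$ and remain feasible. This is impossible at a vertex.

Hence $\dim F\le2(K+1)k$. Every shortcut is incident to a base. By Lemma 2.4, the number of shortcuts in the support is at most
$$\sum_i\deg u_i\le3k+4(K+1)k\le5Kk.\qquad\square$$

### 3.3 The rounding step

Take an optimal vertex, with objective value $\Phi^*$, and write its component $x$ as a convex combination of perfect matchings of $H$. We turn each of these matchings $Q$ into a pairing $M_Q$. Consider a shortcut in $Q$, belonging to a plan $P$ of site $S_i$.

- If no other edge of $Q$ leaves $S_i$, we *install* $P$. That is, we replace the shortcut and the edges of $Q$ inside $S_i$ by the matching $N$ of $P$.
- Otherwise $P$ *fails*, and we replace its shortcut by the ordinary edge with the same ends.

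Each replacement preserves the set of covered points, and different replacements remove disjoint sets of edges. So $M_Q$ is a pairing. Heuristic PA assigns each $M_Q$ optimally to the green points and keeps the best solution.

**Lemma 3.3** *Some $Q$ satisfies $\operatorname{cost}(M_Q)\le\Phi^*+85K^2\theta^2k\ell$.*

*Proof* Draw $Q$ at random according to the convex combination, and let $Z$ be the number of failing plans. The matching $Q$ leaves every site an odd number of times. It leaves the site of a failing plan at least three times, and it contains at most one shortcut of each site. Hence $\mathbb E Z\le X/2$.

When a plan is installed, the edges of $Q$ inside $S_i$ are ordinary and match $(S_i\cap R)\setminus\{u_i\}$ perfectly. They have length at least $d(N_i^0)$. So installing a plan does not increase the length.

For any plan, the symmetric difference of $N$ and $N_i^0$ contains a path from the base to the exit. The distance between these two points is therefore at most $d(N)+d(N_i^0)$. So a failure increases the length by at most $2d(N_i^0)\le2m/k$. Together,
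$$\mathbb E\,d(M_Q)\le\operatorname{len}(x)+\frac mk\,X.\tag{11}$$

By (5) and (9), the overlap sum in Lemma 2.1 for $M_Q$ and $f$ is at least the sum of $\eta\,x_P\operatorname{cr}(P)$ over the installed plans. The shortcut of $P$ is in $Q$ with probability $x_P$. By (6), each failure loses at most $4\eta\ell$. The expected overlap sum is thus at least
$$\eta\sum_Px_P^2\operatorname{cr}(P)-2\eta\ell X.\tag{12}$$

Combining these bounds, we obtain
$$\begin{aligned}
\mathbb E\operatorname{cost}(M_Q)&\le2\operatorname{len}(x)+d(f)+\frac{3m}kX-\eta\sum_Px_P^2\operatorname{cr}(P)\\
&=\Phi^*+\sum_P(\theta x_P-\eta x_P^2)\operatorname{cr}(P)\\
&\le\Phi^*+5Kk\cdot\frac{\theta^2}{4\eta}\cdot4\ell.
\end{aligned}$$
The first inequality uses Lemma 2.1, (11), (12), and $2\eta\ell\le m/k$. The second uses Lemma 3.2, (6), and $\theta z-\eta z^2\le\theta^2/(4\eta)$. Since $1/\eta\le17K$, the lemma follows. □

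## 4 Approximation results for Δ-DECOM

Put $\varepsilon=10^{-23}/L$. Fix an optimal solution, with pairing $M^*$ and transport $A^*$. Write $m^*=d(M^*)$ and $t^*=d(A^*)$, so that $\mathrm{OPT}=m^*+t^*\ge m+t$. Until the statement of Theorem 4.5, we assume
$$\mathrm{COMB}>\Bigl(\frac43-\varepsilon\Bigr)\mathrm{OPT}.\tag{13}$$
We show that $\Phi^*$ is then small for a suitable choice of $\ell$, $\tau$ and $\mu$.

### 4.1 Choosing the sites

**Lemma 4.1** *Under (13),*
$$m\ge\tfrac14\mathrm{OPT},\qquad t\le t^*\le3m,\qquad m^*-m\le3\varepsilon m,\qquad 2m^*+t^*\le\Bigl(\frac43+\frac\varepsilon2\Bigr)\mathrm{OPT}.$$

*Proof* By (2), both $2t$ and $2m+t$ exceed $(4/3-\varepsilon)\mathrm{OPT}$. Subtracting $m+t\le\mathrm{OPT}$ from the latter bound gives $m\ge\mathrm{OPT}/4$. Hence $t\le t^*\le\mathrm{OPT}-m\le3m$.

Next, $4(m+t)=2t+2(2m+t)>(4-3\varepsilon)\mathrm{OPT}$. Therefore
$$m^*-m\le\mathrm{OPT}-t-m\le\tfrac34\varepsilon\,\mathrm{OPT}\le3\varepsilon m.$$
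Finally, $2m^*+t^*=2\,\mathrm{OPT}-t^*$ and $t^*\ge t>(2/3-\varepsilon/2)\mathrm{OPT}$. □

For $S\in\mathcal F$, define the non-negative number
$$\beta(S)=A^0(\delta S)+A^*(\delta S)+\frac{M^*(\delta S)-1}\varepsilon.$$
By (3), (4) and Lemma 4.1,
$$\sum_{S\in\mathcal F}y_S\,\beta(S)\le t+t^*+\frac{m^*-m}\varepsilon\le9m.\tag{14}$$

Call $S$ *thin* if $\beta(S)<K$. A thin set is left by exactly one edge of $M^*$, and by at most $K-1$ edges of $A^0$ and $A^*$ together. For a given site $S_i$, we call $\lambda\in(2\ell,3\ell]$ a *thin height* if $S_i(\lambda)$ is thin. The site is *useful* if it is thin itself and its thin heights have measure at least $\ell/2$.

**Lemma 4.2** *Under (13), there are a scale $\ell$ and a number $\tau\in(3\ell,4\ell]$ such that*
$$k\ell\ge\frac m{32L},\qquad \sum_{i=1}^k\beta(S_i)\le288k,$$
*and at least $k/2$ sites are useful.*

*Proof* For each scale, let
$$I_\ell=\sum_{i=1}^{k_\ell}\int_{2\ell}^{4\ell}\beta(S_i(\lambda))\,d\lambda.$$
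The intervals of different scales are disjoint, and so are the chains of one scale. A set $S$ occupies an interval of length $y_S$. Hence (14) gives $\sum_\ell I_\ell\le9m$.

The scales with $I_\ell>288k_\ell\ell$ therefore contribute at most $m/32$ to $\sum_\ell k_\ell\ell$. By Lemma 2.3, the other scales contribute at least $m/32$. Choose one of the latter with $k\ell\ge m/(32L)$. By averaging, some $\tau\in(3\ell,4\ell]$ satisfies $\sum_i\beta(S_i(\tau))\le288k$.

At most $288k/K$ sites are not thin. A site whose thin heights have measure less than $\ell/2$ contributes at least $K\ell/2$ to $I_\ell$, so there are at most $576k/K$ such sites. Since $864/K<1/2$, at least half of the sites are useful. □

We fix $\ell$ and $\tau$ as in Lemma 4.2.

### 4.2 Plans from an optimal solution

Consider a useful site $S_i$. Let $N_i$ be the set of edges of $M^*$ with an end in $S_i$, and let $p_i$ be the outer end of the one that leaves $S_i$. Let $B_i^*$ be the set of edges of $A^*$ with an end in $S_i\cup\{p_i\}$. Let $\Gamma_i$ be the graph formed by the edges of $B_i^0\cup B_i^*$.

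**Lemma 4.3** *Under (13), there are a number $\mu\in(2\ell,3\ell]$, an index set $T$ of useful sites, and a plan $P_i$ with matching $N_i$ for each $i\in T$, with the following properties.*

- *The sets $S_i\cup\{p_i\}$, $i\in T$, are pairwise disjoint.*
- *The red-green edges of $P_i$ lie in $\Gamma_i$. One component of $\Gamma_i$ contains both the hub of $P_i$ and the support of $\sigma_{P_i}$.*
- *$\sum_{i\in T}\operatorname{cr}(P_i)\ge k\ell/(16K)$.*

*Proof* Fix a useful site. The two ends of an edge of $N_i$ are joined by $B_i^*$ to the same green point, so they lie in the same component of $\Gamma_i$. In particular, every component meets $S_i$.

Call a component *closed* if it is contained in $S_i$, and *open* otherwise. An open component contains an edge of $A^0\cup A^*$ that leaves $S_i$. So at most $K-1$ components are open.

For a thin height $\lambda$, let $e(\lambda)\in N_i$ be the edge of $M^*$ leaving $S_i(\lambda)$. Let $C(\lambda)$ be the component containing its ends. We claim that $C(\lambda)$ contains an edge of $A^0$ that leaves $S_i(\lambda)$.

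Let $U$ be the set of points of $C(\lambda)$ in $S_i(\lambda)$. Apart from the inner end of $e(\lambda)$, the red points of $U$ are matched among themselves by $M^*$. So their number is odd. In $A^0$, red points have degree one and green points have degree two. Hence some edge of $A^0$ leaves $U$. This edge belongs to $B_i^0$, and thus to $C(\lambda)$. Its other end must therefore lie outside $S_i(\lambda)$, which proves the claim.

Now let $\mu$ be a thin height of the site. By the claim, $C(\mu)$ contains a hub. We define a plan $P_i$ with this hub and with matching $N_i$. Its checkpoints are $S_i$ and the sets $S_i(\lambda)$ for the thin heights $\lambda$. Its set $B$ equals $B_i^*$ on $C(\mu)$ and on all closed components, and it equals $B_i^0$ on the other components.

Conditions 1 and 2 hold because all checkpoints are thin and $B\subseteq A^0\cup A^*$. Condition 3 holds because all edges of $\Gamma_i$ at a point belong to one component. The imbalance is supported on the points of $C(\mu)$ outside $S_i$. It is caused by at most $K-1$ edges that leave $S_i$ and at most one further edge at $p_i$. Thus $\|\sigma_{P_i}\|_1\le K+1$, and condition 4 holds as well.

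By (1), a marked edge $e$ whose ends lie in $C(\mu)$ or in a closed component contributes exactly $\omega(e)$ to the credit. So $\operatorname{cr}(P_i)$ is at least the measure of the thin heights $\lambda$ for which $C(\lambda)$ is closed or equals $C(\mu)$.

Partition the thin heights according to $C(\lambda)$, with one class for each open component and one class for all closed components together. There are at most $K$ classes, and their measures $a_1,a_2,\dots$ sum to at least $\ell/2$. If $\mu$ is in class $j$, the credit is at least $a_j$. If $\mu$ is not a thin height, the site gets no plan and we count zero credit. For $\mu$ uniform in $(2\ell,3\ell]$, the expected credit of the site is at least
$$\frac1\ell\sum_ja_j^2\ge\frac{(\ell/2)^2}{K\ell}=\frac\ell{4K},$$
by the Cauchy–Schwarz inequality. As at least $k/2$ sites are useful, some $\mu$ gives total credit at least $k\ell/(8K)$.

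Each useful site is left by exactly one edge of $M^*$, and an edge leaves at most two sites. Whenever two sites with plans share their leaving edge, discard the one with smaller credit, breaking ties arbitrarily. The remaining sites keep at least half of the credit, and their sets $S_i\cup\{p_i\}$ are pairwise disjoint. □

**Lemma 4.4** *Under (13), and for the above choice of $\ell$, $\tau$ and $\mu$,*
$$\Phi^*\le2m^*+t^*+864\,\varepsilon m-\frac{\theta k\ell}{16K}.$$

*Proof* The constraints depend on a plan only through its interface. Given the interface, the objective depends on the plan only through the term $x_P\operatorname{val}(P)$. By Lemma 3.1, it therefore suffices to construct a solution as if the plans $P_i$ were the retained ones. Write $B_i$ for the red-green edges of $P_i$.

Obtain $x$ from $M^*$ by replacing, for every $i\in T$, the edges $N_i$ by $N_i^0$ and the shortcut of $P_i$. By the first property in Lemma 4.3, this is a perfect matching of $H$. It has $\operatorname{len}(x)=m^*$, and it leaves every site exactly as often as $M^*$ does. Hence, by Lemma 4.2,
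$$X\le\varepsilon\sum_{i=1}^k\beta(S_i)\le288\,\varepsilon k.$$

By the second property in Lemma 4.3 and Observation 2.2, there is a vector $q_i$ on the edges of $\Gamma_i$ with $\partial q_i=-\sigma_{P_i}^1$ and with entries of absolute value at most $K$. Put
$$f^1=\frac W2(A^0+A^*)+\sum_{i\in T}q_i,\qquad f^2=\frac W2(A^0+A^*)-\sum_{i\in T}\bigl(q_i+B_i-B_i^0\bigr).$$
Since $\partial(q_i+B_i-B_i^0)=\sigma_{P_i}^2$, these vectors satisfy (7).

Site $i$ changes only edges of $\Gamma_i\subseteq A^0\cup A^*$, and it changes each by at most $K+1$. Every edge of $\Gamma_i$ has an end in $S_i\cup\{p_i\}$, so an edge is changed by at most two sites. As $2(K+1)\le W/2$, both vectors are non-negative.

In the definition of $f$ all these changes cancel, leaving
$$f=\eta\bigl((W+2)A^0+WA^*\bigr).$$
This is a convex combination of $A^0$ and $A^*$, so $d(f)\le t^*$. Substituting into (8) and using the third property in Lemma 4.3 completes the proof. □

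### 4.3 Combining PA with COMB

Our algorithm runs COMB and PA and returns the cheaper solution. There are polynomially many choices of $\ell$, $\tau$ and $\mu$, and Sect. 3 handles each in polynomial time. The optimal solution is used only in the analysis.

If (13) does not hold, COMB already has ratio at most $4/3-\varepsilon$. Otherwise,
$$\mathrm{PA}\le2m^*+t^*+864\,\varepsilon m-\Bigl(\frac1{16K}-85K^2\theta\Bigr)\theta k\ell\tag{15}$$
$$\le2m^*+t^*+864\,\varepsilon m-\frac{\theta m}{1024\,KL}\tag{16}$$
$$\le\Bigl(\frac43+\frac\varepsilon2\Bigr)\mathrm{OPT}-1136\,\varepsilon m\ \le\ \Bigl(\frac43-\varepsilon\Bigr)\mathrm{OPT}.\tag{17}$$

Inequality (15) combines Lemmas 3.3 and 4.4. Inequality (16) uses $85K^2\theta\le1/(32K)$ and $k\ell\ge m/(32L)$. For (17), note that
$$1024K/\theta=1024\cdot3000\cdot2000^4<5\cdot10^{19},$$
so the term subtracted in (16) exceeds $2000\,\varepsilon m$. The two inequalities in (17) then follow from Lemma 4.1. Since $L\le3+\log_2\min\{n,D\}$, we have proved our main result.

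**Theorem 4.5** *The better of COMB and PA is a deterministic polynomial time algorithm for Δ-DECOM that returns a solution of cost at most*
$$\left(\frac43-\frac{10^{-23}}{3+\log_2\min\{n,D\}}\right)\mathrm{OPT}.$$

## 5 Conclusion

The logarithm in Theorem 4.5 comes from Lemma 4.2, where we keep one of up to $L$ scales. Using many scales at once would require a new idea. Sites of different scales may be nested, so installing one plan can destroy others, and the flows of different scales compete for the same edges.

The proof also relies on the fact that any two red points may be paired, since this is what provides the laminar family of odd cuts. It therefore does not carry over to the axial three-index assignment problem.

The following questions remain.

- Does Δ-DECOM have a polynomial time algorithm whose ratio is a constant below $4/3$ on all instances?
- Can an improvement be obtained without the enumeration of interfaces, which makes the running time impractical?
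- Can the overlap argument improve the guarantees of Luo and Spieksma (2020) for car-sharing?
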